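# Sharp Smoothing Errors for Convex Quadratic and Related Inequalities Without a Slater Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Mangasarian solve convex inequalities by minimizing a smooth penalty with a parameter $\alpha$. Their error estimates require linearity or a Slater point. For other convex quadratic systems in $n$ variables, known error bounds give only a power of $1/\alpha$ whose exponent can be as small as $2^{-n}$. We prove that for every consistent convex quadratic system the error is $O(\log\alpha/\alpha)$ as $\alpha\to\infty$. The same holds for any convex system with a nonempty bounded solution set, provided that the functions vanishing on that whole set belong to a class which includes convex quadratics, log-sum-exp functions and separable convex polynomials. For all these systems, a test on gradients shows whether the error for large $\alpha$ is zero, at most exponentially small, of exact order $1/\alpha$, or of exact order $\log\alpha/\alpha$. We also treat inconsistent systems from the same class with a bounded set of least-violation points, and solvable monotone linear complementarity problems. The estimate can fail if one inequality is a convex quartic, or if the Chen–Harker–Kanzow–Smale smoothing is used.

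**Key Words:** Smoothing, convex inequalities, error bounds, Slater condition, linear complementarity.

## 1 Introduction

The system of convex inequalities

$$g(x)\le 0, \tag{1}$$

where each component of $g:R^n\to R^m$ is convex, can be solved approximately by one unconstrained minimization. Chen and Mangasarian [2] replace $t_+=\max\{t,0\}$ by the integral of the sigmoid, $p(t,\alpha)=\alpha^{-1}\log(1+e^{\alpha t})$, and minimize

$$f(x)=\sum_{i=1}^m p(g_i(x),\alpha)^\kappa=\alpha^{-\kappa}\sum_{i=1}^m\varphi(\alpha g_i(x)),\qquad \varphi(t)=\big(\log(1+e^t)\big)^\kappa, \tag{2}$$

with $\kappa=1$ or $\kappa=2$. We study the distance from a minimizer of $f$ to the solution set $X$ of (1). Both values of $\kappa$ are treated together, using the following elementary facts.

**Lemma 1.1** ***Properties of $\varphi$***

1. *$\varphi$, $\varphi'$ and $\varphi''$ are positive, and are bounded on each half-line $(-\infty,b]$.*
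2. *$(t_+)^\kappa\le\varphi(t)\le (t_+)^\kappa+2$ and $\varphi(t)\le e^{\kappa t}$ for all $t$.*
3. *$\varphi'(t)\le 2e^{\kappa t}$ for all $t$, and $\varphi'(t)\ge \frac12e^{\kappa t}$ for $t\le0$.*
4. *If $\kappa=1$, then $0<1-\varphi'(t)\le e^{-t}$ for all $t$.*

The main result of [2] on inequalities (Theorems 2.3, 2.4 and 3.2 there) gives an error of $O(1/\alpha)$ for consistent linear systems. It gives the same estimate for convex systems with a Slater point, when $X$ is bounded or an asymptotic qualification holds. With a Slater point, minimizers solve (1) exactly for large $\alpha$. Nonlinear systems without a Slater point are not covered. These include the systems that describe the optimal set of a convex quadratic program or the solutions of a monotone complementarity problem.

The argument of [2] bounds the residual $\|g(x)_+\|$ by $O(1/\alpha)$ and then applies an error bound, so later error bounds extend it. Wang and Pang [13] obtained the Hölder exponent $2^{-d}$ for convex quadratic systems with degree of singularity $d$. Yi, Li and Pong [14] recently obtained the local exponent $2^{-\min\{m,n\}}$ for strongly convex functions of affine maps, and $D^{-\min\{m,n\}}$ for convex polynomials of degree at most $D$. Even for quadratic systems, this route can give no more than $O(\alpha^{-2^{-n}})$ in the worst case (Example 6.1).

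Smoothing paths have also been studied directly. Cominetti and San Martín [4] expanded the exponential penalty path of a linear program, and Auslender, Cominetti and Haddou [1] analyzed the convergence of general penalty paths. The closest estimate to ours is that of Li, Grigas and Atamtürk [5]. They use $p$ as a penalty in convex programs and bound the error in the constraint values by $O(\log\alpha/\alpha)$, assuming a Slater point and a strongly convex objective. In the other direction, Sremac, Woerdeman and Wolkowicz [11] showed that a singularity degree above one forces slow convergence of a class of central paths in semidefinite programming.

We show that, for quadratic and related systems, the power of $\alpha$ in the error of (2) does not deteriorate with the degree of singularity. Section 2 introduces the class of functions and proves an error bound that uses gradients as well as function values. Section 3 contains the main result, Theorem 3.1, which gives the order of the error without a constraint qualification. Section 4 treats inconsistent systems and Section 5 monotone linear complementarity problems. The examples of Section 6 show that the logarithm is needed, and that the result does not extend to all convex functions or to all smoothing functions. Our estimates hold for sufficiently large $\alpha$, with constants that depend on the data and are not explicit.

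Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,\rho)$ is a closed ball, and $\operatorname{aff}X$ is the affine hull of $X$. Affine functions count as quadratic. We put

$$\varepsilon=\frac{\log\alpha}{\alpha}.$$

The letter $C$ denotes a positive constant, independent of $\alpha$ and of the minimizer considered, which may change from line to line. We write $a\asymp b$ if $b/C\le a\le Cb$ for all large $\alpha$.

## 2 Admissible Convex Functions

For a differentiable convex function $\theta:R^n\to R$, let $\mathcal L(\theta)$ be the subspace of vectors $h$ such that $h^T\nabla\theta(x)$ does not depend on $x$. These are the directions along which $\theta$ is affine.

**Definition 2.1** *A convex function $\theta:R^n\to R$ is **admissible at** $\bar x$ if it has a locally Lipschitz gradient and, for each $h\notin\mathcal L(\theta)$, there are $c>0$ and $r\ge1$ such that*

$$h^T\big(\nabla\theta(\bar x+ty)-\nabla\theta(\bar x)\big)\ge ct^r\quad\text{whenever } \|y-h\|\le c,\ 0<t\le c. \tag{3}$$

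This is a condition on a single function. It places no restriction on how the inequalities of a system meet.

**Lemma 2.1** *The following functions are admissible at $\bar x$.*

1. *A twice continuously differentiable convex $\theta$ with $\ker\nabla^2\theta(\bar x)\subset\mathcal L(\theta)$.*
2. *$\psi(Ax+b)$, where $\psi$ has a locally Lipschitz gradient and is strongly convex on bounded convex sets.*
3. *$\psi(a^Tx+b)$, where $\psi:R\to R$ is convex and real analytic, or $\psi=|\cdot|^s$ with $s\ge2$.*
4. *A finite sum of functions admissible at $\bar x$.*

**Proof** In each case let $\theta$ be the function in question and let $h\notin\mathcal L(\theta)$.

(1) With $H=\nabla^2\theta(\bar x)$ we have $h^THh>0$. The left side of (3) is $t(h^THy+o(1))$, uniformly for bounded $y$. Hence (3) holds with $r=1$.

(2) Here $Ah\ne0$. Let $\Delta=\nabla\psi(A\bar x+b+tAy)-\nabla\psi(A\bar x+b)$. For some $\sigma,L>0$ and all bounded $t$ and $y$,

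$$(Ah)^T\Delta\ge\sigma t\|Ay\|^2-Lt\|A(h-y)\|\,\|Ay\|.$$

This gives (3) with $r=1$.

(3) Here $a^Th\ne0$ and $\psi$ is not affine. Put $z=a^T\bar x+b$. For some $c'>0$ and $r\ge1$ and all small $\tau$, we have $\operatorname{sign}(\tau)(\psi'(z+\tau)-\psi'(z))\ge c'|\tau|^r$. Take $\tau=ta^Ty$ with $y$ near $h$.

(4) For $y$ near $h$ and small $t$, each summand contributes zero to the left side of (3) or satisfies (3) itself. At least one summand is of the second kind. □

Part 1 covers, at every point, all convex quadratic functions and the functions $\log\sum_j e^{a_j^Tx+b_j}$. It also covers the test functions $e^{x^TMx+q^Tx-c}+a^Tx-b$ of [2], with $M$ positive semidefinite. Parts 3 and 4 cover separable convex polynomials and $\|Ax-b\|_s^s$ for $s\ge2$.

For a finite family of differentiable functions $g_i$, $i\in J$, define

$$N_J=\{h\mid h^T\nabla g_i(x)=0\text{ for all }x\in R^n,\ i\in J\}.$$

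Translation by a vector of $N_J$ changes neither these functions nor their gradients. The next lemma gives a Lipschitz error bound at points where some positive combination of the gradients is small. The independence of its constants from the weights is analogous to the boundedness of scaled projections [12].

**Lemma 2.2** ***Error bound*** *Let $g_i$, $i\in J$, be admissible at $\bar x$ and vanish there. There are $c\in(0,1]$ and $r\ge1$ with the following property. If $\|x-\bar x\|\le c$ and $\lambda_i\ge\nu>0$ for $i\in J$, then $t=\operatorname{dist}(x,\bar x+N_J)$ satisfies*

$$ct\le\max_{i\in J}|g_i(x)|\qquad\text{or}\qquad c\nu t^r\le\Big\|\sum_{i\in J}\lambda_i\nabla g_i(x)\Big\|. \tag{4}$$

**Proof** The case $t=0$, which includes $J=\emptyset$, is trivial. After translating $x$ by a vector of $N_J$, we may assume that $x=\bar x+ty$ with $y$ in the unit sphere $S$ of $N_J^\perp$. Put $a_i=\nabla g_i(\bar x)$ and fix $h\in S$.

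Suppose that $a_k^Th\ne0$ for some $k$. Since $g_k(\bar x+ty)=ta_k^Ty+o(t)$, the first inequality of (4) holds, with some $c>0$, for $y$ near $h$ and small $t$.

Suppose instead that $a_i^Th=0$ for all $i\in J$. Since $h\notin N_J$, some function $h^T\nabla g_k$ is not identically zero. It vanishes at $\bar x$, so $h\notin\mathcal L(g_k)$. For $y$ near $h$ and small $t$, the number $h^T\nabla g_i(\bar x+ty)$ is zero if $h\in\mathcal L(g_i)$, and is positive otherwise by (3). Therefore

$$\Big\|\sum_{i\in J}\lambda_i\nabla g_i(x)\Big\|\ge\sum_{i\in J}\lambda_ih^T\nabla g_i(x)\ge\nu\, h^T\nabla g_k(x)\ge c\nu t^r .$$

Finitely many of these neighborhoods cover $S$. Take $c\le 1$ below all the corresponding constants and bounds on $t$, and take the largest $r$. □

The lemma remains true when $c$ is decreased or $r$ is increased. One pair $(c,r)$ therefore serves any finite collection of families. We shall mostly use the following consequence, in which a maximum over the empty set is zero.

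**Lemma 2.3** *In the setting of Lemma 2.2, fix $B_0>0$. The following holds for all $\alpha$ above a bound that depends only on $c$, $r$ and $B_0$. Suppose that $T\ge1$, $\Lambda\ge r+2$, $\|x-\bar x\|\le c$ and*

$$\lambda_i\ge\tfrac12\alpha^{-\kappa T}\ \ (i\in J),\qquad\Big\|\sum_{i\in J}\lambda_i\nabla g_i(x)\Big\|\le B_0\,\alpha^{-\kappa\Lambda T}. \tag{5}$$

*Then there is a $z\in B(\bar x,c)$ with $g_i(z)=0$ for $i\in J$ and*

$$\|x-z\|\le c^{-1}\max\Big\{\varepsilon,\ \max_{i\in J}|g_i(x)|\Big\}.$$

**Proof** Let $z$ be the projection of $x$ on $\bar x+N_J$ and let $t=\|x-z\|$. If the first inequality of (4) holds, we are done. Otherwise

$$ct^r\le2B_0\alpha^{-\kappa(\Lambda-1)T}\le2B_0\alpha^{-r-1}\le c\varepsilon^r$$

for large $\alpha$, and so $t\le\varepsilon$. □

## 3 Convex Inequalities

In this section $X$ is nonempty. Following [13], we call an inequality *singular* if it holds as an equality throughout $X$. Let $E$ be the set of indices of the singular inequalities. The Slater condition says that $E=\emptyset$. We replace it by the following weaker assumption.

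**(A)** *For each $i\in E$, the function $g_i$ is admissible at some point of $X$.*

The remaining functions may be arbitrary convex functions on $R^n$, not necessarily differentiable.

By averaging points of $X$ we obtain an $\hat x\in X$ with $g_j(\hat x)<0$ for all $j\notin E$. Fix $\rho,\delta>0$ such that $g_j\le-\delta$ on $B(\hat x,\rho)$ for these $j$. Let $L\ge1$ be a Lipschitz constant on this ball for all $g_i$ and $\nabla g_i$, $i\in E$. Put

$$N=N_E,\qquad a_i=\nabla g_i(\hat x)\ \ (i\in E),\qquad d(x)=\operatorname{dist}(x,\operatorname{aff}X).$$

Our first lemma is an adaptation of a familiar property of faithfully convex functions [10].

**Lemma 3.1** *Under (A), each $g_i$, $i\in E$, is admissible at $\hat x$, and*

$$\operatorname{aff}X=\hat x+N=\{x\mid g_i(x)\le0,\ i\in E\}.$$

**Proof** Let $i\in E$ and let $g_i$ be admissible at $\bar x\in X$. Take $y\in X$ and $h=y-\bar x$. Since $g_i$ vanishes on $X$, we have $h^T\nabla g_i(\bar x+th)=0$ for $0\le t\le1$. By (3), $h\in\mathcal L(g_i)$, and so $h^T\nabla g_i$ vanishes identically. Such vectors $h$ span the subspace parallel to $\operatorname{aff}X$, so $g_i$ is invariant under translations by that subspace. It follows that $g_i$ is admissible at $\hat x$ and that

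$$\operatorname{aff}X\subset\hat x+N\subset\{x\mid g_i(x)\le0,\ i\in E\}.$$

If $x$ is in the last set, then $\hat x+t(x-\hat x)\in X$ for small $t>0$. Hence $x\in\operatorname{aff}X$. □

In particular, $\nabla g_i=a_i$ on all of $X$ for $i\in E$. From now on we write

$$x=\hat x+u+v,\qquad u\in N^\perp,\ v\in N,$$

so that $d(x)=\|u\|$.

To pass from $d(x)$ to the distance from $X$ we use Robinson's convexity argument [9]. We also use the following case of the Wang–Pang bound [13]; see also [6]. If a system of convex quadratic inequalities $q(x)\le0$ has a nonempty solution set $S$ and all its singular inequalities are affine, then $\operatorname{dist}(x,S)\le C\|q(x)_+\|$ for all $x\in R^n$.

**Lemma 3.2** *Under (A), every $x$ with $g_j(x)\le0$ for all $j\notin E$ satisfies*

$$d(x)\le\operatorname{dist}(x,X)\le C(1+\|x\|)\,d(x). \tag{6}$$

*The factor $1+\|x\|$ can be omitted if $X$ is bounded, or if all $g_j$, $j\notin E$, are quadratic.*

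**Proof** The first inequality is clear. If $u=0$, then $x\in X$. Otherwise let $\tau=\rho/(\rho+\|u\|)$ and

$$z=\tau x+(1-\tau)\Big(\hat x-\rho\frac u{\|u\|}\Big)=\hat x+\tau v.$$

By convexity and Lemma 3.1, $z\in X$. Moreover

$$\|x-z\|\le\|u\|+(1-\tau)\|v\|=\|u\|\big(1+\|z-\hat x\|/\rho\big).$$

Since $\|z-\hat x\|\le\min\{\|x-\hat x\|,\operatorname{diam}X\}$, this proves (6) and the bounded case.

In the quadratic case, let the rows of $D$ be an orthonormal basis of $N^\perp$. Then $X$ is the solution set of $g_j(x)\le0$ $(j\notin E)$, $\pm D(x-\hat x)\le0$. The quoted bound applies to this system, and its residual at our point $x$ has norm $d(x)$. □

The function $f$ need not attain its infimum when $X$ is unbounded. We therefore work with *$\eta$-minimizers*, that is, points $x$ with $f(x)\le\inf f+\eta$. Exact minimizers are the case $\eta=0$. For such a point put

$$\lambda_i=\varphi'(\alpha g_i(x)),\qquad \xi=\sum_{i\in E}\lambda_i\nabla g_i(x),\qquad\omega=\alpha^2\eta+me^{-\delta\alpha}.$$

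**Lemma 3.3** *Assume (A), and let $x$ be an $\eta$-minimizer with $0\le\eta\le\alpha^{-4}$. Then $d(x)\to0$ as $\alpha\to\infty$, uniformly in $x$ and $\eta$. For all large $\alpha$,*

$$\alpha g_i(x)\le m+1\ \ (i\in E),\qquad g_j(x)<0\ \ (j\notin E),\qquad\|\xi\|\le C\sqrt\omega. \tag{7}$$

**Proof** Let $\Psi(y)=\sum_{i\in E}\varphi(\alpha g_i(y))$. Comparing $f(x)$ with $f(y)$ and using $\varphi(-\delta\alpha)\le e^{-\delta\alpha}$, we get

$$\Psi(x)+\sum_{j\notin E}\varphi(\alpha g_j(x))\le\Psi(y)+\omega\qquad\text{for all }y\in B(\hat x,\rho). \tag{8}$$

Take $\alpha$ so large that $\omega<\varphi(0)<1$. For $y=\hat x$ the right side of (8) is at most $m+1$. Lemma 1.1 then gives the first part of (7).

If $N=R^n$, then $d(x)=0$. Otherwise consider $G(w)=\max_{i\in E}g_i(\hat x+w)$ on $N^\perp$. This function is convex, vanishes at $0$, and is positive elsewhere by Lemma 3.1. For each $s>0$ it is therefore bounded away from zero on $\{\|w\|\ge s\}$. Since $G(u)\le(m+1)/\alpha$, we conclude that $\|u\|\to0$ uniformly.

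We may now assume that $\|u\|+1/\alpha\le\rho$. Taking $y=\hat x+u$ in (8), for which $\Psi(y)=\Psi(x)$, gives $\varphi(\alpha g_j(x))\le\omega<\varphi(0)$ for $j\notin E$. This is the second part of (7).

On $B(\hat x+u,1/\alpha)$ we have $\alpha g_i\le m+1+L$ for $i\in E$. By Lemma 1.1, $\nabla\Psi$ is Lipschitz on this ball with constant $C\alpha^2$. Also $\nabla\Psi(\hat x+u)=\alpha\xi$. If $\xi\ne0$, the point $y=\hat x+u-(\sqrt\omega/\alpha)\,\xi/\|\xi\|$ lies in the ball and satisfies

$$\Psi(y)\le\Psi(x)-\sqrt\omega\,\|\xi\|+C\omega.$$

Together with (8), this gives the last part of (7). □

We can now state the main result.

**Theorem 3.1** ***Order of the smoothing error*** *Let $X$ be nonempty, let (A) hold, and let $f$ be defined by (2) with $\kappa=1$ or $2$. There are positive constants $K$, $\bar\alpha$, $C$ and $\gamma$ such that the following holds whenever $\alpha\ge\bar\alpha$, $0\le\eta\le\alpha^{-K}$ and $x$ is an $\eta$-minimizer of $f$.*

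*(i) If $E=\emptyset$, then $x\in X$.*

*(ii) If $E\ne\emptyset$ and $\sum_{i\in E}a_i=0$, then $d(x)\le C\min\{1/\alpha,\ \eta^\gamma+e^{-\gamma\alpha}\}$.*

*(iii) If $\sum_{i\in E}a_i\ne0$, but $\sum_{i\in E}\mu_ia_i=0$ for some $\mu$ with all $\mu_i>0$, then*

$$\frac1{C\alpha}\le d(x)\le\frac C\alpha .$$

*(iv) If $E\neq\emptyset$ and there is no such $\mu$, then*

$$\frac{\log\alpha}{C\alpha}\le d(x)\le\frac{C\log\alpha}\alpha .$$

*In every case (6) holds. If $X$ is bounded, or if all $g_j$, $j\notin E$, are quadratic, then the estimates hold with $\operatorname{dist}(x,X)$ in place of $d(x)$, and in particular*

$$\operatorname{dist}(x,X)\le C\,\frac{\log\alpha}{\alpha}.$$

**Proof** We shall have $K\ge4$. Part (i) and the passage from $d(x)$ to $\operatorname{dist}(x,X)$ then follow from Lemmas 3.3 and 3.2. So let $E\ne\emptyset$.

Choose $c\le\rho$ and $r$ so that Lemma 2.2 holds at $\hat x$ for every $J\subset E$. Put

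$$\Lambda=r+2+\frac{2mL}{c},\qquad K=4\Lambda^{m+1}+4. \tag{9}$$

For large $\alpha$ we have $\omega\le2\alpha^{2-K}$, and (7) gives

$$\|\xi\|\le\alpha^{-2\Lambda^{m+1}}. \tag{10}$$

The rest of the proof involves only $d$ and the functions $g_i$, $i\in E$, which are invariant under $N$. We may therefore replace $x$ by $\hat x+u$. Then $\|x-\hat x\|=d(x)\le c$ for large $\alpha$.

(**Upper bound in (iv)**) There are at most $m$ numbers $-g_i(x)/\varepsilon$, $i\in E$. One of the $m+1$ disjoint intervals $(\Lambda^k,\Lambda^{k+1}]$, $k=0,\dots,m$, contains none of them. Call this interval $(T,\Lambda T]$ and let

$$J=\{i\in E\mid g_i(x)\ge-T\varepsilon\}.$$

By (7) and Lemma 1.1, for large $\alpha$,

$$\begin{aligned}|g_i(x)|&\le T\varepsilon, &\lambda_i&\ge\tfrac12\alpha^{-\kappa T} &&(i\in J),\\ g_i(x)&<-\Lambda T\varepsilon,\quad &\lambda_i&\le2\alpha^{-\kappa\Lambda T}\quad &&(i\in E\setminus J).\end{aligned}$$

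Since $\kappa\Lambda T\le2\Lambda^{m+1}$, it follows from (10) that

$$\Big\|\sum_{i\in J}\lambda_i\nabla g_i(x)\Big\|\le(1+2mL)\,\alpha^{-\kappa\Lambda T}.$$

Lemma 2.3 gives a $z\in B(\hat x,c)$ with $g_i(z)=0$ for $i\in J$ and $\|x-z\|\le T\varepsilon/c$. For any $i\in E\setminus J$,

$$g_i(z)\le-\Lambda T\varepsilon+LT\varepsilon/c\le0.$$

By Lemma 3.1, $z\in\operatorname{aff}X$. Hence $d(x)\le\Lambda^m\varepsilon/c$.

(**Lower bound in (iv)**) By Stiemke's theorem of the alternative [7], there is a unit vector $h$ with $a_i^Th\le0$ for all $i\in E$ and $a_k^Th<0$ for some $k\in E$. The $\lambda_i$ are bounded, by (7). Using (10) and the upper bound just proved,

$$\lambda_k|a_k^Th|\le-\sum_{i\in E}\lambda_ia_i^Th\le\|\xi\|+\sum_{i\in E}\lambda_i\|\nabla g_i(x)-a_i\|\le C\varepsilon .$$

For large $\alpha$ we thus have $\lambda_k<\frac12\alpha^{-1/2}\le\varphi'(-\frac14\log\alpha)$. Hence $g_k(x)<-\varepsilon/4$. Since $g_k(\hat x)=0$, we obtain $L\,d(x)\ge\varepsilon/4$.

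(**Parts (ii) and (iii)**) In both cases a positive $\mu$ with $\sum_{i\in E}\mu_ia_i=0$ exists; in (ii) take all $\mu_i=1$. By convexity, $\sum_{i\in E}\mu_ig_i(x)\ge0$. With (7), this gives $|\alpha g_i(x)|\le\beta$ for $i\in E$, where $\beta$ is a constant. Lemma 2.2, with $J=E$ and $\nu=\varphi'(-\beta)$, yields

$$d(x)\le C\max\Big\{\max_{i\in E}|g_i(x)|,\ \|\xi\|^{1/r}\Big\}. \tag{11}$$

By (10), $d(x)\le C/\alpha$.

Since $\varphi'$ is Lipschitz on $[-\beta,\beta]$,

$$\Big\|\xi-\varphi'(0)\sum_{i\in E}a_i\Big\|\le\sum_{i\in E}\Big(|\lambda_i-\varphi'(0)|\,\|a_i\|+\lambda_i\|\nabla g_i(x)-a_i\|\Big)\le C\alpha\,d(x).$$

In case (iii) the left side is bounded away from zero for large $\alpha$, by (10). This proves the lower bound in (iii).

In case (ii), choose $\sigma>0$ such that $\varphi(t)\ge\varphi(0)+\varphi'(0)t+\sigma t^2$ on $[-\beta,\beta]$. From $\sum_{i\in E}g_i(x)\ge0$ and (8) with $y=\hat x$,

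$$\sigma\alpha^2\sum_{i\in E}g_i(x)^2\le\Psi(x)-\Psi(\hat x)\le\omega .$$

Now (7) and (11) give $d(x)\le C\omega^{1/(2r)}$. Since $\omega\le\sqrt\eta+me^{-\delta\alpha}$, part (ii) holds with $\gamma=\min\{1,2\delta\}/(4r)$. □

**Remark 3.1** Every consistent convex quadratic system satisfies (A) and the last hypothesis of the theorem, whether or not $X$ is bounded. For exact minimizers, part (i) is the exactness theorem of [2]. Parts (iii) and (iv) give a partial converse: in those cases no minimizer solves (1) once $\alpha$ is large.

**Remark 3.2** Case (iv) cannot occur when the singular inequalities are affine. Indeed, if $a_i^Th\le0$ for all $i\in E$, then $h\in N$ by Lemma 3.1, so all $a_i^Th$ vanish. Stiemke's theorem then supplies $\mu$. For linear systems we thus recover the order $O(1/\alpha)$ of [2].

## 4 Inconsistent Inequalities

When (1) has no solution, minimizers of $f$ approximate the set of least-violation points

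$$X_\kappa=\arg\min_{x\in R^n}F(x),\qquad F(x)=\sum_{i=1}^m\big(g_i(x)_+\big)^\kappa.$$

Theorem 2.5 of [2] estimates the distance to $X_\kappa$ for linear systems. The method of Section 3 gives a nonlinear counterpart.

**Theorem 4.1** *Suppose that $X_\kappa$ is nonempty and bounded, and that every $g_i$ is admissible at every point of $X_\kappa$. Then $f$ has a minimizer for each $\alpha>0$. For all large $\alpha$, every minimizer $x(\alpha)$ satisfies*

$$\operatorname{dist}(x(\alpha),X_\kappa)\le C\,\frac{\log\alpha}\alpha.$$

**Proof** Let $F^*=\min F$. The convex function $F$ has bounded level sets, and $F\le f\le F+2m\alpha^{-\kappa}$ by Lemma 1.1. Hence minimizers of $f$ exist, and they satisfy

$$0\le F(x)-F^*\le2m\alpha^{-\kappa},\qquad\sum_{i=1}^m\lambda_i\nabla g_i(x)=0, \tag{12}$$

where again $\lambda_i=\varphi'(\alpha g_i(x))$.

If the estimate fails, there is a sequence of pairs $(\alpha,x)$, with $x$ a minimizer, along which $\alpha\to\infty$ and $\operatorname{dist}(x,X_\kappa)/\varepsilon\to\infty$. By (12) we may assume that $x\to\bar x\in X_\kappa$. We consider terms far along this sequence.

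Choose $c$ and $r$ so that Lemma 2.2 holds at $\bar x$ for every family made of the functions

$$G_P=\sum_{i\in P}\big(g_i-g_i(\bar x)\big),\qquad P\subset\{1,\dots,m\}.$$

Let $L$ be a Lipschitz constant for the $g_i$ on $B(\bar x,1)$, and define $\Lambda$ by (9). For each $\kappa$ we shall find a $z\in X_\kappa$ with $\|x-z\|\le2m\Lambda^m\varepsilon/c$, which is a contradiction.

(**$\kappa=1$**) Choose $T\in\{1,\Lambda,\dots,\Lambda^m\}$ so that no $|g_i(x)|/\varepsilon$ lies in $(T,\Lambda T]$. The indices split into

$$J=\{i\mid |g_i(x)|\le T\varepsilon\},\quad P=\{i\mid g_i(x)>\Lambda T\varepsilon\},\quad Q=\{i\mid g_i(x)<-\Lambda T\varepsilon\}.$$

Since $x\to\bar x$, indices with $g_i(\bar x)>0$ lie in $P$ and indices with $g_i(\bar x)<0$ lie in $Q$. Thus $g_i(\bar x)=0$ on $J$ and $\sum_{i\in P}g_i(\bar x)=F^*$. By (12),

$$|G_P(x)|=\Big|F(x)-F^*-\sum_{i\in J}g_i(x)_+\Big|\le2mT\varepsilon .$$

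By (12) and parts 3 and 4 of Lemma 1.1,

$$\Big\|\nabla G_P(x)+\sum_{i\in J}\lambda_i\nabla g_i(x)\Big\|\le2mL\alpha^{-\Lambda T},$$

and all weights in this combination are at least $\frac12\alpha^{-T}$. Lemma 2.3 gives a $z\in B(\bar x,c)$ with $G_P(z)=0$, $g_i(z)=0$ on $J$, and $\|x-z\|\le2mT\varepsilon/c$. By (9), $g_i(z)>0$ on $P$ and $g_i(z)<0$ on $Q$. Hence $F(z)=G_P(z)+F^*=F^*$.

(**$\kappa=2$**) Let $b=g(\bar x)_+$. Optimality of $\bar x$ gives $\sum_ib_i\nabla g_i(\bar x)=0$. By convexity, $b^Tg(x)_+\ge b^Tg(x)\ge\|b\|^2$, and so

$$\|g(x)_+-b\|^2\le F(x)-F^*\le2m/\alpha^2 .$$

Hence $g_i(x)-b_i\le\varepsilon$ for all $i$, and $|g_i(x)-b_i|\le\varepsilon$ when $b_i>0$.

Choose $T\in\{1,\Lambda,\dots,\Lambda^m\}$ so that no $(b_i-g_i(x))/\varepsilon$ lies in $(T,\Lambda T]$, and let $J=\{i\mid g_i(x)-b_i\ge-T\varepsilon\}$. For $i\in J$ we have $g_i(\bar x)=b_i$, because $x\to\bar x$, and $g_i(x)\ge-T\varepsilon$. For $i\notin J$ we have $b_i=0$ and $g_i(x)<-\Lambda T\varepsilon$. By (12) and Lemma 1.1, (5) holds with $B_0=2mL$.

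Apply Lemma 2.3 to the functions $g_i-b_i$, $i\in J$. It gives a $z\in B(\bar x,c)$ with $g_i(z)=b_i$ on $J$ and $\|x-z\|\le T\varepsilon/c$. By (9), $g_i(z)\le0$ for $i\notin J$. Hence $F(z)=\|b\|^2=F^*$. □

## 5 The Linear Complementarity Problem

Let $M\in R^{n\times n}$ be positive semidefinite, not necessarily symmetric, and let $q\in R^n$. The problem $LCP(M,q)$ is equivalent to the convex quadratic system

$$-x\le0,\qquad-(Mx+q)\le0,\qquad x^T(Mx+q)\le0. \tag{13}$$

This system never has a Slater point. Applying (2) to it gives a smooth convex minimization problem, which differs from the smooth equations used for the LCP in [2]. The Mangasarian–Shiau error bound [8] gives an error of $O(\alpha^{-1/2})$ for its minimizers. Theorem 3.1 gives more. Recall that a solution $x$ is strictly complementary if $x+Mx+q>0$.

**Theorem 5.1** *Let $M$ be positive semidefinite, let the solution set $X$ of $LCP(M,q)$ be nonempty, and let $f$ be the function (2) for the system (13). There is a $K$ such that, for all large $\alpha$, every $\alpha^{-K}$-minimizer $x$ of $f$ satisfies the following.*

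*(i) If a strictly complementary solution exists, then $\operatorname{dist}(x,X)\le C/\alpha$.*

*(ii) Otherwise $\operatorname{dist}(x,X)\asymp\log\alpha/\alpha$.*

**Proof** By Theorem 3.1, it suffices to show that a positive $\mu$ exists exactly when there is a strictly complementary solution. Let $\hat x$ be as in Section 3 and let $\hat w=M\hat x+q$. If some solution is strictly complementary, then so is $\hat x$.

The last inequality of (13) is singular. Normalizing its weight to one, we see that a positive $\mu$ exists if and only if

$$\hat w+M^T\hat x=y+M^Tz \tag{14}$$

for some $y,z\ge0$ such that $y_i>0$ exactly when $\hat x_i=0$, and $z_i>0$ exactly when $\hat w_i=0$.

If $\hat x$ is strictly complementary, take $y=\hat w$ and $z=\hat x$. Conversely, (14) and $z^T\hat w=\hat x^Ty=\hat x^T\hat w=0$ give

$$z^Ty=(z-\hat x)^T(y-\hat w)=-(z-\hat x)^TM^T(z-\hat x)\le0.$$

Hence no index has $\hat x_i=\hat w_i=0$. □

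## 6 Examples

The first example shows the gap between the true error and the estimate obtained from a Hölder error bound.

**Example 6.1** Consider

$$g_0=-x_1\le0,\qquad g_k=x_k^2-x_{k+1}\le0\ \ (1\le k<n),\qquad g_n=x_n^2\le0. \tag{15}$$

Here $X=\{0\}$. For $t>0$ the point $(t,t^2,t^4,\dots,t^{2^{n-1}})$ has residual $t^{2^n}$. No Hölder error bound for (15) can therefore have an exponent above $2^{-n}$. In contrast, the minimizer of $f$ satisfies

$$x_k(\alpha)=\Big(\frac{n-k+1}{\kappa}+o(1)\Big)\frac{\log\alpha}\alpha,\qquad k=1,\dots,n. \tag{16}$$

To prove this, note that the stationarity conditions are

$$\lambda_{k-1}=2x_k\lambda_k,\qquad k=1,\dots,n, \tag{17}$$

so all $x_k$ are positive. Theorem 3.1 gives $\alpha x_k^2\to0$. Hence $\lambda_n\to\varphi'(0)$ and $\lambda_{k-1}\asymp e^{-\kappa\alpha x_k}$. By (17), $y=\alpha x_k$ satisfies $ye^{\kappa y}\asymp\alpha/\lambda_k$. If $\lambda_k=\alpha^{-(n-k)+o(1)}$, it follows that $\kappa y=(n-k+1+o(1))\log\alpha$ and $\lambda_{k-1}=\alpha^{-(n-k+1)+o(1)}$. Downward induction on $k$ gives (16).

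The next example shows that the choice of smoothing function matters.

**Example 6.2** Minimize $\sum_k\varphi(\alpha g_k(x))$ for the system (15), but now with the Chen–Harker–Kanzow–Smale function $\varphi(t)=\frac12(t+\sqrt{t^2+4})$; see [3]. We show that

$$x_1(\alpha)\ge\alpha^{-(2/3)^n}/C$$

for large $\alpha$.

Since $t_+\le\varphi(t)\le t_++1$, minimizers exist and tend to $0$. They satisfy (17), so again $x_k>0$. Now $0<\varphi'<1$, and for $s\ge0$ the value $\varphi'(-s)$ lies between positive multiples of $(1+s)^{-2}$. From (17) and $\lambda_{k-1}\ge\varphi'(-\alpha x_k)$,

$$\alpha^2(x_k+1/\alpha)^3\lambda_k\ge1/C.$$

For $k=n$ this gives $x_n\ge\alpha^{-2/3}/C$. For $k<n$, either $x_k^2\ge x_{k+1}/2$ or $\lambda_k\le C(\alpha x_{k+1})^{-2}$. In both cases $x_k+1/\alpha\ge x_{k+1}^{2/3}/C$. The claim follows by downward induction.

Convex polynomials of degree at most three are quadratic, and so are covered by Theorem 3.1. The last example shows that (A) cannot be dropped already in degree four.

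**Example 6.3** In two variables consider

$$y\le0,\qquad-2y\le0,\qquad\theta(x,y)=x^4+y^4+y^2(1-x+x^2)\le0. \tag{18}$$

The Hessian of $\theta$ has nonnegative diagonal entries, and its determinant is

$$24x^2(1-x+x^2)+132x^2y^2+12xy^2+24y^4\ \ge\ 18x^2+12xy^2+24y^4\ \ge\ 0.$$

Thus $\theta$ is convex, and $X=\{0\}$.

Minimizers of $f$ tend to $0$, and comparison with $f(0)$ shows that their weights $\lambda_i$ are bounded. Since $\nabla\theta(0)=0$, stationarity in $y$ gives $\varphi'(\alpha y)-2\varphi'(-2\alpha y)\to0$. The function $t\mapsto\varphi'(t)-2\varphi'(-2t)$ is strictly increasing and has a positive zero. Hence $y\asymp1/\alpha$. Stationarity in $x$ gives $4x^3=y^2(1-2x)$, and so $x\asymp\alpha^{-2/3}$.

Now replace $\theta$ by $\sqrt{(1+x)^2+y^2}-(1+x)+x^{2s}$, where $s\ge2$ is an integer. This function is convex, and analytic near $X=\{0\}$. The same argument gives $y\asymp1/\alpha$ and $2sx^{2s-1}=(\frac12+o(1))y^2$. Hence $x\asymp\alpha^{-2/(2s-1)}$. No fixed positive power of $1/\alpha$ therefore bounds the error for all convex systems that are analytic near their solution set.

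Table 1 compares the orders proved here with the estimates that follow from bounding the residual.

| *Problem* | *Estimate from the residual* | *Exact order* |
|---|---|---|
| Quadratic system (15) | $O(\alpha^{-2^{-n}})$ | $\log\alpha/\alpha$ |
| Solvable monotone LCP (13) with no strictly complementary solution | $O(\alpha^{-1/2})$ | $\log\alpha/\alpha$ |
| Quartic system (18), where (A) fails | $O(\alpha^{-1/4})$ | $\alpha^{-2/3}$ |

**Table 1** Distance from minimizers of (2) to the solution set

## References

[1] A. Auslender, R. Cominetti, and M. Haddou. Asymptotic analysis for penalty and barrier methods in convex and linear programming. *Mathematics of Operations Research*, 22:43–62, 1997.

[2] C. Chen and O.L. Mangasarian. Smoothing methods for convex inequalities and linear complementarity problems. *Mathematical Programming*, 71:51–69, 1995.

[3] C. Chen and O.L. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. *Computational Optimization and Applications*, 5:97–138, 1996.

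[4] R. Cominetti and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming*, 67:169–187, 1994.

[5] M. Li, P. Grigas, and A. Atamtürk. On the softplus penalty for constrained convex optimization. arXiv:2305.12603, 2023.

[6] X.-D. Luo and Z.-Q. Luo. Extension of Hoffman's error bound to polynomial systems. *SIAM Journal on Optimization*, 4:383–392, 1994.

[7] O.L. Mangasarian. *Nonlinear Programming*. McGraw-Hill, New York, 1969.

[8] O.L. Mangasarian and T.-H. Shiau. Error bounds for monotone linear complementarity problems. *Mathematical Programming*, 36:81–89, 1986.

[9] S.M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13:271–273, 1975.

[10] R.T. Rockafellar. Ordinary convex programs without a duality gap. *Journal of Optimization Theory and Applications*, 7:143–148, 1971.

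[11] S. Sremac, H.J. Woerdeman, and H. Wolkowicz. Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357, 2019.

[12] G.W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

[13] T. Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization*, 31:1–12, 1994.

[14] M. Yi, G. Li, and T.K. Pong. Error bound for convex inequality systems via error-bound residual functions. arXiv:2612.36997, 2026.
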